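# Boundary Layers Set the Regret of Softmax Policy Gradient in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient has logarithmic regret in multi-armed bandits when its constant step size is small enough. Its regret has remained open when the policy must generalize across a continuum of contexts. We determine the regret exponent of REINFORCE in the $K$-armed linear contextual bandit with Gaussian contexts. Only rounds in which two arms nearly tie produce appreciable updates, and these rounds become rarer as the policy becomes greedy. A fixed step size gives regret $\Theta(T^{2/3})$. Tuning it to the horizon gives $\Theta(T^{3/5})$, and no horizon-free non-increasing schedule improves this exponent. Warm restarts achieve $\tilde O(T^{1/3})$. This is optimal up to logarithms: every step-size rule based on past observations has regret $\Omega(T^{1/3})$, even one that knows the true parameter. Greedy least squares has polylogarithmic regret on the same instances, so the gap belongs to the gradient estimator.

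## 1 Introduction

Policy gradient trains a randomized policy by reinforcing the actions that earned high reward (Williams, 1992). It has no exploration bonus, and its only source of exploration is the randomness of the policy. In multi-armed bandits this suffices. The softmax version converges to the best arm (Mei et al., 2023a; 2024), with logarithmic regret if the step size is small relative to the reward gaps (Baudry et al., 2025; Lattimore, 2026).

Applications require one parameter vector to serve many contexts. With continuous contexts there is no smallest gap, since some contexts lie arbitrarily close to a boundary between two optimal actions. A related difficulty arises in supervised learning. Kühn, Thelge and Rosenow (2026) showed that late-time softmax classification is driven by thin layers around the decision boundaries. One scale measures how soft the student's boundary is, and another measures how far gradient noise displaces it.

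We use this idea to answer the following question. Does policy gradient keep its logarithmic regret under linear function approximation, and if not, what is the best regret that any choice of step sizes can give?

**Our contributions.** We settle the question for the linear contextual bandit with Gaussian contexts. Under assumptions (A1)–(A5), Theorem 4 gives the learning curve for deterministic schedules, and Theorem 7 gives a lower bound for all step-size rules. The optimal regret within each class of rules is as follows.

| Step sizes | Regret | Reference |
|---|---|---|
| constant, independent of $T$ | $\Theta(T^{2/3})$ | Corollary 5 |
| constant, tuned to $T$ | $\Theta(T^{3/5})$ | Corollary 5 |
| deterministic, non-increasing, independent of $T$ | order $T^{3/5}$, with the lower bound holding for infinitely many $T$ | Corollary 6 |
| at most $1$, otherwise arbitrary | $\tilde\Theta(T^{1/2})$ | Theorem 7, Proposition 8 |
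| arbitrary | $\tilde\Theta(T^{1/3})$ | Theorem 7, Proposition 8 |

The last exponent has a simple origin. A policy whose parameter has norm $D$ loses $D^{-2}$ per round through its own randomness. Its gradient estimator effectively uses only a fraction $D^{-1}$ of the rounds, so after $T$ rounds its squared angular error should be at least $D/T$. The total costs $T/D^2$ and $D$ balance at $D=T^{1/3}$. The other exponents arise because the algorithm cannot set $D$ directly.

We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when both directions hold. Constants depend only on the dimension $d$ and the number of arms $K$, unless a fixed schedule or moment order is specified. A tilde hides powers of $\log T$.

## 2 Related work

The closest results on regret concern bandits without contexts. Baudry et al. (2025) show that softmax policy gradient can have logarithmic or polynomial regret, depending on the step size. Lattimore (2026) proves the bound $O(K\log K\log T/\eta)$ when the step size $\eta$ is sufficiently small in terms of the smallest gap. These guarantees give nothing when the gaps accumulate at zero.

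With linear function approximation, Mei et al. (2023b) and Lin et al. (2025) give conditions for global convergence in a single context. General analyses of plain policy gradient obtain global rates from a uniformly non-degenerate Fisher matrix (Yuan et al., 2022). In our model its smallest eigenvalue vanishes as $D^{-3}$. Other guarantees concern different algorithms, such as natural policy gradient (Agarwal et al., 2021) or mirror descent with exploration bonuses (Levy and Mansour, 2026). We know of no earlier matching regret bounds for plain REINFORCE with continuous contexts. The instances we study are statistically easy, since greedy least squares has polylogarithmic regret on them (Kim and Oh, 2024).

Our method comes from Kühn et al. (2026). We take from them the split into alignment and residual variance, the use of the top-two gap to estimate layer averages, and the balance between contraction and gradient noise. They study supervised cross-entropy training in an infinite-dimensional limit, where the residual variance stays bounded. Reward feedback weakens the contraction by a factor $D$. The residual variance then diverges at a fixed step size, and noise becomes the main source of norm growth. We also work with the actual stochastic process in finite dimension, and prove a lower bound for all step-size rules.

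Noise-driven norm growth was described for the perceptron by Sclocchi and Wyart (2024). Comparing alignment with norm goes back to Novikoff (1962), and warm restarts are due to Loshchilov and Hutter (2017). Our $T^{1/3}$ lower bound adapts the classical use of superharmonic functions to prove transience of random walks.

## 3 Exact drift equations for the $K$-armed softmax policy

### 3.1 Bandit model assumptions

*(A1) Gaussian contexts.* In each round, the arms $a=1,\dots,K$ receive fresh independent features $x_a\sim\mathcal N(0,I_d)$. Here $K\ge2$ and $d\ge7$.

*(A2) Linear rewards.* Arm $a$ pays $w\cdot x_a+\xi$, where $w$ is an unknown unit vector and $\xi\sim\mathcal N(0,1)$ is independent noise.

*(A3) Softmax policy.* The learner draws an arm $A$ with probabilities $\pi_a\propto e^{\theta\cdot x_a}$. It starts from $\theta_0=0$.

*(A4) REINFORCE.* The update is
$$
\theta_{t+1}=\theta_t+\eta_tG,\qquad G=r\chi,\qquad \chi=x_A-\sum_a\pi_ax_a,
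$$
where $r=w\cdot x_A+\xi-\lambda\sum_a\pi_a\,w\cdot x_a$. We allow no baseline ($\lambda=0$) or the exact value baseline ($\lambda=1$).

*(A5) Predictable step sizes.* The number $\eta_t>0$ is determined before round $t$. It may depend on the past, on $T$, and on $w$.

The regret is
$$
\mathrm{Reg}_T=\sum_{t<T}\mathbb E R(\theta_t),\qquad R(\theta)=\mathbb E\Big[\max_a w\cdot x_a-\sum_a\pi_a\,w\cdot x_a\Big].
$$

**Assumption scope.** (A1)–(A3) describe a well-specified problem without ill-conditioning, so our lower bounds apply to any problem class containing it. The condition $d\ge7$ is needed only for the $T^{1/3}$ lower bound. Everything else uses $d\ge3$. All our upper bounds use deterministic schedules that do not know $w$.

### 3.2 Reduction to norm and angle

Let $D=|\theta|$ and $e=\theta/D$. Write $w=\cos\phi\,e+\sin\phi\,n$, where $n\perp e$ is a unit vector and $\phi\in[0,\pi]$. At $\theta=0$, take any unit $e\perp w$. The alignment and residual variance are
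$$
P=\theta\cdot w,\qquad \Delta=D^2-P^2=D^2\sin^2\phi .
$$
Put $z_a=e\cdot x_a$, and let $v=\mathbf 1_A-\pi\in\mathbb R^K$, $q=|v|$ and $\zeta=v\cdot z$. Define $m_\perp=\mathbb Eq^2$ and $m_\parallel=\mathbb E\zeta^2$. A prime denotes the value after one update of size $\eta$, and $\mathbb E_\theta$ is the expectation over that round.

**Lemma 1 (Exact drift equations).** *We have $\mathbb E_\theta G=Fw$, where*
$$
F=\mathbb E_\theta\chi\chi^\top=m_\parallel ee^\top+m_\perp(I-ee^\top).
$$
*Let $V=w^\top Fw$, and let $G_\perp$ be the component of $G$ orthogonal to $w$. Then*
$$
\begin{aligned}
\mathbb E_\theta P'-P&=\eta V,\\
\mathbb E_\theta D'^2-D^2&=2\eta Dm_\parallel\cos\phi+\eta^2\mathbb E_\theta|G|^2,\\
\mathbb E_\theta\Delta'-\Delta&=-2\eta D(m_\perp-m_\parallel)\cos\phi\sin^2\phi+\eta^2\mathbb E_\theta|G_\perp|^2 .
\end{aligned}\tag{1}
$$

The proof is in Appendix A.1.

## 4 Boundary layers control the regret

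**Active rounds.** The score $\chi$ is typically exponentially small unless the two largest $z_a$ differ by $O(1/D)$. This layer determines all coefficients in (1).

**Lemma 2 (Layer estimates).** *Uniformly in $\theta$,*
$$
m_\perp\asymp(1+D)^{-1},\qquad m_\parallel\asymp(1+D)^{-3},\qquad F\preceq\mathbb E_\theta GG^\top\preceq CF,
$$
$$
R(\theta)\asymp(1-\cos\phi)+(1+D)^{-2}.
$$

The regret thus measures two widths: the angle $\phi$, which displaces the boundary, and $1/D$, which softens it. Appendix A.2 contains the proof.

**Two sources of growth.** In the equation for $D^2$, the mean gradient contributes about $\eta/D^2$ and noise contributes about $\eta^2/D$. For a deterministic schedule, define
$$
H_1(t)=\sum_{s<t}\eta_s,\qquad H_2(t)=\sum_{s<t}\eta_s^2,\qquad D_*(t)=H_1(t)^{1/4}+H_2(t)^{1/3}.
$$

**Lemma 3 (Growth of the norm).** *There are constants $C_1,C_2$ with the following property. For a deterministic schedule and large $T$, put $\bar\eta=\max_{s<T}\eta_s$ and $\ell=(1+\bar\eta)\log^{C_1}T$. With probability at least $1-T^{-30}$, every $t\le T$ satisfies $D_t\lesssim D_*(t)+\ell$. On the same event, $D_*(t)\ge C_2\ell$ implies*
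$$
D_t\asymp D_*(t),\qquad \cos\phi_t\ge-\tfrac12 .
$$

**The learning curve.** The residual variance relaxes at rate $\eta/D^2$ and receives noise $\eta^2/D$. It therefore settles at order $\eta D$ if the step size is steady for long enough.

**Theorem 4 (Learning curve).** *There is a constant $C_0$ with the following property. Consider a deterministic schedule and times $u<t$ with $t\ge C_0$. Write $D_*=D_*(t)$ and $\bar\eta=\max_{s<t}\eta_s$. Suppose that*

1. *$D_*(u)\ge D_*/2$ and $D_*\ge(1+\bar\eta)\log^{C_0}t$;*
2. *$\eta\le\eta_s\le4\eta$ for $u\le s<t$;*
3. *$(t-u)\eta\ge D_*^2\log^2t$.*

*Then*
$$
\mathbb ER(\theta_t)\asymp\frac1{D_*^2}+\frac{\eta}{D_*}.\tag{2}
$$

The proofs are in Appendices A.3 and A.4. For non-increasing schedules we take $u=\lceil t/2\rceil$, and $D_*(u)\ge D_*/2$ is then automatic.

**Corollary 5 (Constant step size).** *There is a constant $C$ such that, for large $T$ and $\eta_t\equiv\eta$ with $(\eta+\eta^{-1})\log^CT\le T$,*
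$$
\mathrm{Reg}_T\asymp\sqrt{T/\eta}+\eta^{1/3}T^{2/3}.
$$
*For all other $\eta$, the regret is $\tilde\Omega(T)$. Hence a fixed $\eta$ gives regret $\Theta(T^{2/3})$, and $\inf_\eta\mathrm{Reg}_T\asymp T^{3/5}$.*

No constant step size therefore reaches even $\sqrt T$ regret. The derivation is in Appendix A.5.

## 5 Exponents with step-size schedules

Lowering the step size reduces the second term of (2), but it also slows the growth of $D_*$. A schedule that only decreases, and does not know the horizon, cannot escape this conflict.

**Corollary 6 (Horizon-free decay).** *For $\eta_t=\eta_0(1+t)^{-\gamma}$ with fixed $\eta_0>0$ and $0\le\gamma<1$,*
$$
\mathrm{Reg}_T\asymp T^{\max\{(2-\gamma)/3,\,(1+\gamma)/2\}}.
$$
*The best exponent is $3/5$, at $\gamma=1/5$. Moreover, every fixed deterministic non-increasing sequence satisfies $\limsup_T\mathrm{Reg}_T/T^{3/5}>0$.*

A short period of large steps can raise $D$ cheaply, after which smaller steps repair the angle. The next theorem limits this strategy and every other one.

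**Theorem 7 (Lower bound for all step-size rules).** *Every rule satisfying (A5), with $\eta_t\le\bar\eta\in(0,\infty]$, has*
$$
\mathrm{Reg}_T\gtrsim\min\big\{T,\ \sqrt{T/\bar\eta}+T^{1/3}\big\}.\tag{3}
$$

A direct information bound does not give (3), because every reward is informative about $w$. We show instead that $\cot^2\phi$ increases in expectation by at most $O(1/(1+D)+R)$ per round, whatever the step size.

**Proposition 8 (Matching schedules).** *For every $T$ and $\bar\eta$, a deterministic non-increasing schedule with steps at most $\bar\eta$ attains (3) up to logarithmic factors. There is also a single deterministic schedule with $\mathrm{Reg}_T=\tilde O(T^{1/3})$ for all $T$.*

The first schedule holds the step size constant and then decays it as $1/t$. The second repeats this pattern on doubling epochs, without resetting $\theta$. Together with Corollary 6, this shows that warm restarts improve the horizon-free exponent from $3/5$ to $1/3$. The proofs are in Appendices A.6–A.8.

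## 6 Discussion and scope

In REINFORCE, the norm of the parameter controls both the cost of exploration and the fraction of rounds that contribute to learning. The step size is the only control over that norm, and it also sets the angular noise. These two couplings account for all the exponents above. An exact value baseline changes none of them.

The upper bounds are specific to Gaussian contexts. We have not tracked the dependence on $d$ and $K$, and logarithmic factors separate Theorem 7 from Proposition 8. The results do not cover matrix preconditioning, entropy regularization, or normalization by the current gradient. We report no simulations. It would be useful to know which of these modifications restores logarithmic regret.

## A Proofs of the theoretical results

### A.1 Lemma 1: exact drift equations

Write $x_a=z_ae+x_a^\perp$. The vectors $x_a^\perp$ are independent standard Gaussians on $e^\perp$, independent of $(z,A)$. Hence
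$$
\chi=\zeta e+qU,\qquad U=q^{-1}\sum_av_ax_a^\perp,\tag{4}
$$
where $U$ is standard Gaussian on $e^\perp$ and independent of $(z,A)$. This gives the formula for $F$.

Given the contexts, $\chi$ has mean zero, and $r-w\cdot\chi-\xi$ is constant. Thus $\mathbb E_\theta G=\mathbb E_\theta\chi\chi^\top w=Fw$. Expanding $P'$, $D'^2$ and $\Delta'=D'^2-P'^2$ proves (1).

We also record the law of $r$. Put $\tilde v=\mathbf 1_A-\lambda\pi$, so that $|\tilde v|^2\le2$ and
$$
r=\cos\phi\;\tilde v\cdot z+\sin\phi\sum_a\tilde v_a\,n\cdot x_a^\perp+\xi .
$$
Splitting $\tilde v$ into components parallel and orthogonal to $v$ gives
$$
r=\nu+\beta\,n\cdot U,\qquad |\beta|\le\sqrt2\sin\phi .\tag{5}
$$
Given $(z,A)$, the coefficient $\beta$ is fixed and $\nu\sim\mathcal N(m,\sigma^2)$ is independent of $U$. Here $|m|\le\sqrt2|z|$ and $1\le\sigma^2\le3$.

### A.2 Lemma 2: layer estimates

Let $*$ be the arm with largest $z_a$. Put $\gamma_b=z_*-z_b$, $\gamma_{\min}=\min_{b\ne*}\gamma_b$ and $Y=1+|z|$. For fixed $p$, distinct arms $a,b$ and any interval $J$, Gaussian integration gives $\mathbb E[Y^p\mathbf 1\{z_a-z_b\in J\}]\lesssim|J|$. Since $\pi_b\le e^{-D\gamma_b}$,
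$$
\mathbb E\Big[Y^p\sum_{b\ne*}\pi_b\gamma_b^j\Big]\lesssim(1+D)^{-j-1}\qquad(j\ge0).\tag{6}
$$
We have $\zeta=\sum_b\pi_b\gamma_b-\gamma_A$, $q\le\sqrt2$, and $\mathbb E[q^2\mid z]=1-|\pi|^2\le2(1-\pi_*)$. Jensen's inequality and (6) give
$$
\mathbb E[Y^pq^j]\lesssim(1+D)^{-1},\qquad\mathbb E[Y^p|\zeta|^j]\lesssim(1+D)^{-j-1}\qquad(j\ge2).\tag{7}
$$

The density of $\gamma_{\min}$ is continuous and positive on $[0,1]$. Therefore the event $\frac12\le(1+D)\gamma_{\min}\le1$ has probability $\gtrsim(1+D)^{-1}$. On this event the two largest $\pi_a$ are bounded below by a constant. It follows that
$$
1-|\pi|^2\gtrsim1,\qquad \mathrm{Var}_\pi(z)\gtrsim(1+D)^{-2},\qquad\sum_b\pi_b\gamma_b\gtrsim(1+D)^{-1}
$$
there. This proves the estimates for $m_\perp$ and $m_\parallel$.

The independent noise $\xi$ gives $\mathbb E_\theta GG^\top\succeq F$. The reverse bound follows from (4), (5) and (7).

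Let $\mu=\mathbb E\max_az_a$ and $M=\mathbb E\sum_a\pi_az_a\in[0,\mu]$. Then $R=\mu-M\cos\phi$. By (6) and the event above, $\mu-M\asymp(1+D)^{-2}$. For $\cos\phi\ge0$, write $R=\mu(1-\cos\phi)+(\mu-M)\cos\phi$. For $\cos\phi<0$, we have $\mu\le R\le2\mu$. This completes the proof of Lemma 2.

We will use three further facts. First,
$$
V\asymp\frac{\sin^2\phi}{1+D}+\frac1{(1+D)^3},\qquad\text{so}\qquad(1+D)V\lesssim R.\tag{8}
$$

Second, $D\sum_b\pi_b\gamma_b\le K$ and $\Pr(D\gamma_A>y)\le Ke^{-y}$. Hence $|G|$, $|G|^2$ and $|rD\zeta|$ all have tails bounded by $Ce^{-c\sqrt y}$, uniformly in $\theta$.

Third, every dyadic range of $q$ has small probability:
$$
\sup_{y>0}\mathbb E\big[Y^p\mathbf 1\{y\le q\le2y\}\big]\lesssim(1+D)^{-1}.\tag{9}
$$
This is immediate for $D\le1$. For $D>1$, the event $A\ne*$ is covered by (6) with $j=0$. If $A=*$, then $q\asymp1-\pi_*\asymp e^{-D\gamma_{\min}}$. The condition on $q$ then confines $\gamma_{\min}$ to an interval of length $O(1/D)$.

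### A.3 Lemma 3: growth of the norm

#### A.3.1 Concentration

Let $\mathbb E_s$ denote expectation given the history before round $s$. Suppose that increments $X_s$ satisfy $\mathbb E_sX_s^2\le Cb\,a_s$, where $b>0$ is deterministic and $a_s\ge0$ is predictable. Suppose also that $|X_s|/b$ has conditional tails bounded by $Ce^{-c\sqrt y}$. For each fixed $\varepsilon\in(0,1)$, with probability at least $1-T^{-31}$,
$$
\Big|\sum_{u\le s<t}(X_s-\mathbb E_sX_s)\Big|\le\varepsilon\sum_{u\le s<t}a_s+b\log^{C'}T\qquad\text{for all }u\le t\le T.\tag{10}
$$

To see this, truncate at $b\log^3T$. For large $T$, this changes any increment with total probability below $T^{-32}$, and changes each conditional mean by at most $b/T$. For the centered truncated increments $\tilde X_s$, take $\omega=\pm c\varepsilon/(b\log^3T)$. Then
$$
\mathbb E_se^{\omega\tilde X_s}\le e^{\omega^2\mathbb E_s\tilde X_s^2}\le e^{|\omega|\varepsilon a_s}.
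$$
Markov's inequality and a union bound over $(u,t)$ give (10).

Apply (10) to the increments of $P$, with $b=\bar\eta$ and $a_s=\eta_sV_s$. Lemma 2 supplies the variance condition. For large enough $C_1$, we obtain
$$
P_t\ge\tfrac12\sum_{s<t}\eta_sV_s-\ell .\tag{11}
$$

The increment of $D^2$ is $2\eta_srD_s\zeta+\eta_s^2|G|^2$. By (7), we can apply (10) with $b=(1+\bar\eta)^2$ and $a_s=\eta_s^2/(1+D_s)$. Since $\eta_s^2\mathbb E_s|G|^2\asymp a_s$, a small $\varepsilon$ gives
$$
c\sum a_s-\ell^2\le D_t^2-D_u^2-\sum d_s\le C\sum a_s+\ell^2 .\tag{12}
$$
The sums run over $u\le s<t$, and $d_s=2\eta_sD_sm_\parallel\cos\phi_s$ satisfies
$$
|d_s|\lesssim\eta_s\min\{(1+D_s)^{-2},\,D_sV_s\}.
$$
The tail bound for $G$ also gives $|\theta_{s+1}-\theta_s|\le\ell$ for all $s<T$. These events hold together with probability at least $1-T^{-30}$, and we work on their intersection.

#### A.3.2 Upper and lower bounds

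Fix $t$, and put $B=D_*(t)+\ell$. If $D_t>B$, let $u<t$ be the last time with $D_u\le B$. Then $D_{u+1}\le2B$, and (12) on the remaining interval gives
$$
D_t^2\lesssim B^2+H_1(t)/B^2+H_2(t)/B\lesssim B^2 .
$$
This proves the upper bound.

Now suppose that $D_*=D_*(t)\ge\ell$. The upper bound gives $1+D_s\lesssim D_*$ for all $s\le t$. By (8) and (11),
$$
H_1(t)/D_*^3\lesssim\sum_{s<t}\eta_sV_s\le2(D_t+\ell).
$$
The left inequality in (12), with $u=0$, gives
$$
H_2(t)/D_*\lesssim D_t^2+D_*\sum_{s<t}\eta_sV_s+\ell^2\lesssim D_*(D_t+\ell).
$$
Consequently $D_t+\ell\gtrsim H_1(t)/D_*^3+H_2(t)/D_*^2\gtrsim D_*$. If $D_*\ge C_2\ell$ with $C_2$ large, then $D_t\gtrsim D_*$ and $D_t\ge2\ell$. Finally, (11) gives $P_t\ge-\ell\ge-D_t/2$. ∎

### A.4 Theorem 4: learning curve

Apply Lemma 3 with horizon $t$. By condition 1, each $s\in[u,t]$ satisfies
$$
D_s\asymp D_*,\qquad\cos\phi_s\ge-\tfrac12
$$
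outside an event $\mathcal B_s$ of probability at most $t^{-30}$. We define $\mathcal B_s$ as the failure of these two conditions, so it depends only on $\theta_s$.

These exceptional events are negligible. Since $\bar\eta\le D_*$, the definition of $D_*$ gives $D_*\lesssim t$. Thus $\mathbb ED_s^4\lesssim(\bar\eta t)^4\lesssim t^8$, and Cauchy–Schwarz gives
$$
\mathbb E[(1+D_s+\bar\eta)^2;\mathcal B_s]\lesssim t^{-11}.\tag{13}
$$
In particular, $\mathbb E(1+D_t)^{-2}\asymp D_*^{-2}$. It remains to estimate the angle.

**Upper bound.** Let $Z=D(D-P)=D^2(1-\cos\phi)$. Its gradient is $2(D-P)e-D\sin\phi\,n$, which is globally Lipschitz in $\theta$. Moreover,
$$
\nabla Z\cdot Fw=-D(1-\cos\phi)\big[(1+\cos\phi)m_\perp-2m_\parallel\cos\phi\big].
$$
Outside $\mathcal B_s$, the bracket is at least $c/D$, because $D$ is large. Taylor's inequality, Lemma 2 and (13) give
$$
\mathbb EZ_{s+1}\le(1-c\eta/D_*^2)\mathbb EZ_s+C\eta^2/D_*+t^{-10}.
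$$
We have $\mathbb EZ_u\lesssim D_*^2$. Iterating and using condition 3,
$$
\mathbb EZ_t\lesssim D_*^2e^{-c\log^2t}+\eta D_*+t^{-9}\lesssim1+\eta D_* .
$$
Hence $\mathbb E(1-\cos\phi_t)\lesssim D_*^{-2}+\eta/D_*$.

**Lower bound.** There are $d-2$ orthonormal directions perpendicular to both $e$ and $w$. Lemma 2 therefore gives $\mathbb E_\theta|G_\perp|^2\ge m_\perp$. By (1), for every $\theta$,
$$
\mathbb E_\theta\Delta'\ge\Delta-C\eta\sin^2\phi+c\eta^2/(1+D).\tag{14}
$$
On the window $[u,t]$, this implies
$$
\mathbb E\Delta_{s+1}\ge(1-C\eta/D_*^2)\mathbb E\Delta_s+c\eta^2/D_*-t^{-10}.
$$
Condition 3 gives $\eta^2/D_*\ge t^{-2}$, so the last term can be absorbed. It also ensures that the window exceeds the relaxation time $D_*^2/\eta$. Iteration yields $\mathbb E\Delta_t\gtrsim\eta D_*$. By (13), $\mathbb E\sin^2\phi_t\gtrsim\eta/D_*$. Lemma 2 now proves (2). ∎

### A.5 Corollary 5: constant step size

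Here $D_*(t)=(\eta t)^{1/4}+(\eta^2t)^{1/3}$, and
$$
\eta t/D_*^2\asymp\min\{(\eta t)^{1/2},(t/\eta)^{1/3}\}.
$$
Theorem 4 therefore applies for $t_0\le t\le T$, where $t_0=(\eta+\eta^{-1})\log^{C'}T$ and $C'$ is large. Separating the cases $t\le\eta^{-5}$ and $t>\eta^{-5}$ in (2) gives
$$
\mathbb ER(\theta_t)\asymp(\eta t)^{-1/2}+(\eta/t)^{1/3}.
$$
Sum this estimate and take $C=2C'$. The first $t_0$ rounds cost $O(t_0)$, which is dominated by the stated bound.

Outside the stated range there are two cases. If $\eta=\tilde O(1/T)$, Lemma 3 gives $D_t=\tilde O(1)$ with high probability. The regret is then $\tilde\Omega(T)$.

If $\eta=\tilde\Omega(T)$, the first update gives $\mathbb E\Delta_1\gtrsim\eta^2$. By (14),
$$
\mathbb E\Delta_t\ge c\eta^2-C\eta\,\mathrm{Reg}_T\qquad(1\le t\le T).
$$
Either $\mathrm{Reg}_T\gtrsim\eta$, or $\mathbb E\Delta_t\gtrsim\eta^2$ throughout. Lemma 3 gives $D_t=\tilde O(\eta)$ outside an event of probability $T^{-30}$. That event contributes only $O(\eta^2T^{-13})$ to $\mathbb E\Delta_t$. In the second alternative, therefore, $\mathbb E\sin^2\phi_t=\tilde\Omega(1)$. Both alternatives give regret $\tilde\Omega(T)$. ∎

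### A.6 Corollary 6: horizon-free decay

For a power law, $D_*\asymp t^{(1-2\gamma)/3}$ when $\gamma\le1/5$, and $D_*\asymp t^{(1-\gamma)/4}$ otherwise. Theorem 4 applies for large $t$. It gives instantaneous regret of order $t^{-(1+\gamma)/3}$ and $t^{-(1-\gamma)/2}$, respectively. Summation proves the first claim.

Now fix any non-increasing sequence. Suppose that $H_2(T)\le T^{3/5}$ for infinitely many $T$. At these horizons, $H_1(T)\le\sqrt{TH_2(T)}\le T^{4/5}$. Lemma 3 gives $D_t\lesssim T^{1/5}$ for all $t\le T$ with high probability. Hence $\mathrm{Reg}_T\gtrsim T^{3/5}$.

Otherwise $H_2(T)>T^{3/5}$ for all large $T$, so $\eta_tt^{1/4}$ is unbounded. Choose a large $t$ at which this sequence sets a record. Then
$$
\eta_s\le\eta_t(t/s)^{1/4}\qquad(1\le s\le t).
$$
It follows that $H_2(t)\asymp t\eta_t^2$ and $\eta_t\gtrsim t^{-1/5}$. For $s\in[t/2,t]$, we therefore have $D_*(s)\asymp(t\eta_t^2)^{1/3}\gtrsim t^{1/5}$.

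The steps on $[t/4,t]$ lie between $\eta_t$ and $\sqrt2\eta_t$. Also, $t\eta_t/D_*(s)^2\gtrsim(t/\eta_0)^{1/3}$. Thus Theorem 4 applies at every $s\in[t/2,t]$, and
$$
\mathrm{Reg}_t\gtrsim\eta_t^{1/3}t^{2/3}\gtrsim t^{3/5}.
$$
There are infinitely many such records. ∎

### A.7 Theorem 7: lower bound for all step-size rules

#### A.7.1 Bounded steps limit the alignment

Suppose $\bar\eta<\infty$. By (1), Lemma 2 and (8),
$$
\mathbb E_\theta P'^2-P^2\le2|P|\eta V+C\eta^2V\le C\bar\eta R+C\bar\eta\,(\mathbb E_\theta P'-P).
$$
Summing gives $\mathbb EP_t^2\le C\bar\eta\,\mathrm{Reg}_T+C\bar\eta\,\mathbb EP_t$ for $t\le T$. Hence
$$
\mathbb EP_t^2\lesssim\bar\eta\,\mathrm{Reg}_T+\bar\eta^2 .
$$
If $\cos\phi\ge1/2$, then $D\le2P$. Otherwise $R\gtrsim1$. In both cases $R\gtrsim(1+P^2)^{-1}$, so Jensen's inequality gives
$$
\mathrm{Reg}_T\gtrsim\frac{T}{1+\bar\eta\,\mathrm{Reg}_T+\bar\eta^2}.
$$
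For $\bar\eta\le T^{1/3}$, this implies $\mathrm{Reg}_T\gtrsim\min\{T,\sqrt{T/\bar\eta}\}$. To finish the theorem, it suffices to prove $\mathrm{Reg}_T\gtrsim T^{1/3}$ without any bound on the steps.

#### A.7.2 Reduction to a one-step inequality

Let $\Psi=\cot^2\phi$, so that $\Psi_0=0$. We will prove that, for every $\eta>0$ and every $\theta$ with $\Psi<\infty$,
$$
\mathbb E_\theta\Psi'\le\Psi+\frac C{1+D}+CR(\theta).\tag{15}
$$
Since $(1+D)^{-2}\lesssim R\lesssim1$, summing (15) and applying Cauchy–Schwarz gives
$$
\mathbb E\Psi_t\lesssim\sqrt{T\,\mathrm{Reg}_T}\qquad(t\le T).
$$
Also $R\gtrsim\sin^2\phi=(1+\Psi)^{-1}$. Jensen's inequality then gives
$$
\mathrm{Reg}_T\gtrsim\frac{T}{1+\sqrt{T\,\mathrm{Reg}_T}},
$$
and therefore $\mathrm{Reg}_T\gtrsim T^{1/3}$.

To prove (15), put $\alpha=|\tan\phi|\in(0,\infty]$. We distinguish two cases using a small constant $\alpha_0$, fixed in A.7.4.

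#### A.7.3 Large angles

Suppose $\alpha>\alpha_0$, which includes $\theta=0$. Then $\sin\phi\gtrsim1$ and $R\gtrsim1$, so it suffices to show $\mathbb E_\theta\Psi'\lesssim1$.

If $|\theta'-\theta|\le\frac12D\sin\phi$, then $\sin\phi'\ge\frac13\sin\phi$. Otherwise,
$$
|\theta'|\lesssim|\theta'-\theta|\le\eta|r|q(|z|+|U|),
$$
where we used $|\zeta|\le q|z|$. Let $U''$ be the component of $U$ orthogonal to $n$. The distance from $\theta'$ to the line $\mathbb Rw$ is at least $\eta|r|q|U''|$. In either case,
$$
\Psi'\lesssim1+(|z|+|U|)^2/|U''|^2 .
$$
The right side has bounded expectation because $d-2\ge3$.

#### A.7.4 Small angles

Suppose $\alpha\le\alpha_0$. Change the sign of $n$ if necessary, so that $\mathbb Rw$ contains $e+\alpha n$. By (4), $\theta'$ is almost surely parallel to $e+hU$, where
$$
h=\frac{\eta rq}{D+\eta r\zeta}.
$$
For any $y\perp e$,
$$
|e+y|^2|e+\alpha n|^2-(1+\alpha\,n\cdot y)^2\ge|y-\alpha n|^2 .
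$$
Set $W=hU/\alpha$. Since $\Psi=\alpha^{-2}$, this inequality gives
$$
\Psi'/\Psi\le\Phi(W):=(1+\alpha^2n\cdot W)^2\,\Phi_0(W),\qquad\Phi_0(W):=|W-n|^{-2}.\tag{16}
$$

**Symmetric noise lowers the potential.** First let $h$ be fixed, independently of $U$. Put $k=d-1\ge6$, $b=|h|/\alpha$ and $g=\min\{b,1\}$. Gaussian integration gives
$$
\mathbb E_Ue^{-\omega|W-n|^2}=(1+2\omega b^2)^{-k/2}e^{-\omega/(1+2\omega b^2)}.
$$
Integrate against $d\omega$ and $\omega\,d\omega$, substituting $y=\omega/(1+2\omega b^2)$. This yields
$$
\begin{aligned}
\mathbb E_U\Phi_0&=\int_0^{1/(2b^2)}(1-2b^2y)^{k/2-2}e^{-y}\,dy\le\frac1{1+(k-4)b^2}\le1-\frac{g^2}2,\\
\mathbb E_U\Phi_0^2&=\int_0^{1/(2b^2)}y(1-2b^2y)^{k/2-3}e^{-y}\,dy\le1 .
\end{aligned}
$$
Jensen's inequality gives $\mathbb E_U\Phi_0\ge(1+kb^2)^{-1}$. Consequently,
$$
\mathbb E_U(\Phi_0-1)^2\le2(1-\mathbb E_U\Phi_0)\le2kg^2 .
$$
Separating $|W|\le1/2$ from $|W|>1/2$ also shows that
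$$
|\Phi-\Phi_0|\le2\alpha^2(|W|+|W|^2)\Phi_0\lesssim\alpha^2\big(\min\{|W|,1\}+|\Phi_0-1|\big).
$$
Together these estimates give
$$
\mathbb E_U(\Phi-1)\le-g^2/2+C\alpha^2g,\qquad\|\Phi-1\|_{L^2(U)}\lesssim g.\tag{17}
$$

**The reward introduces a small asymmetry.** In the actual process, $h$ depends on $U$ through (5). Let $\mathbb E_0$ refer to the law in which $r=\nu$. Under this law, $U$ is independent of $(z,A,r)$. With $N=n\cdot U$, the density of the actual law relative to this one is
$$
\Lambda=\exp\Big(\frac{\beta N(r-m)}{\sigma^2}-\frac{\beta^2N^2}{2\sigma^2}\Big).
$$
Use $|\Lambda-1|\le|\log\Lambda|\max\{\Lambda,1\}$ and $|\beta|\le\sqrt2\alpha$. For small enough $\alpha_0$,
$$
\|\Lambda-1\|_{L^2(U)}\lesssim\alpha(1+|r-m|)e^{C\alpha^2(r-m)^2}\lesssim\alpha X,\qquad X:=e^{(r-m)^2/48}.
$$
Now write $\Lambda(\Phi-1)=(\Phi-1)+(\Lambda-1)(\Phi-1)$, and condition on $(z,A,r)$. Equations (16), (17) and Cauchy–Schwarz give
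$$
\mathbb E_\theta\Psi'-\Psi\le\alpha^{-2}\,\mathbb E_0\big[C\alpha Xg-g^2/2\big].\tag{18}
$$

**Only one layer can contribute a gain.** Put $y=\eta|r|q/D$ and $g_0=\min\{y/\alpha,1\}$. Since $|\zeta|/q\le|z|$,
$$
\big|\,|h|^{-1}-y^{-1}\big|\le|z|.
$$
It follows that $g_0/Y\le g\le Yg_0$, where $Y=1+|z|$.

The bracket in (18) is positive only if $g_0/\alpha\le B:=2CXY$. We may assume $B\ge1$. The bracket divided by $\alpha^2$ is therefore at most
$$
B\,(g_0/\alpha)\,\mathbf 1\{g_0/\alpha\le B\}.
$$
Define $\psi(x)=\min\{x,x^{-1}\}^{1/2}$. If $g_0<1$, the last display is at most $B^{5/2}\psi(y/\alpha^2)$. If $g_0=1$, it is at most $B^4\alpha^2$. Hence
$$
\mathbb E_\theta\Psi'-\Psi\lesssim\mathbb E_0\Big[X^4Y^4\Big(\psi\Big(\frac{\eta|r|q}{D\alpha^2}\Big)+\alpha^2\Big)\Big].
$$

We have $\psi(|r|x)\le(|r|^{1/2}+|r|^{-1/2})\psi(x)$. Under $\mathbb E_0$, the conditional law of $r$ is $\mathcal N(m,\sigma^2)$ with $1\le\sigma^2\le3$. Thus
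$$
\mathbb E_0\big[X^4(1+|r|^{1/2}+|r|^{-1/2})\mid z,A\big]\lesssim Y .
$$
Finally, split the range of $q$ into dyadic intervals and apply (9):
$$
\sup_{x>0}\mathbb E\big[Y^5\psi(xq)\big]\lesssim\frac1{1+D}\sum_{j\in\mathbb Z}2^{-|j|/2}\lesssim\frac1{1+D}.
$$
This bound is uniform in $x$, and therefore in the step size. Since $\alpha^2\lesssim R$, it proves (15) and completes the proof of Theorem 7. ∎

### A.8 Proposition 8: matching schedules

#### A.8.1 Known horizon

For $\bar\eta\le T^{-1/5}$, use the constant step $\bar\eta$. Corollary 5 gives the claim within its range, and the trivial bound $O(T)$ gives it for smaller $\bar\eta$. If $\bar\eta>T^{1/3}$, replace it by $T^{1/3}$.

It remains to treat $T^{-1/5}\le\bar\eta\le T^{1/3}$. For a large constant $C$, set
$$
\tau=\big\lceil T^{3/4}\bar\eta^{-5/4}\log^CT\big\rceil,\qquad\eta_0=\bar\eta,\qquad\eta_t=\bar\eta\min\{1,\tau/t\}.
$$
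Then $\tau\ge\bar\eta^{-5}$ and $\tau\ge\bar\eta\log^CT$. By Corollary 5, the first $\tau$ rounds cost
$$
O(\bar\eta^{1/3}\tau^{2/3})=\tilde O\big(\sqrt{T/\bar\eta}\big).
$$

For $\tau\le t\le T$, we have $H_2(t)\asymp\bar\eta^2\tau$ and $H_1(t)\lesssim\bar\eta\tau\log T$. Put $B=(\bar\eta^2\tau)^{1/3}$. Then
$$
B\le D_*(t)\lesssim B\log^{1/4}T,\qquad B\ge(\bar\eta T)^{1/4}\log^{C/3}T.
$$
This verifies condition 1 of Theorem 4, since $(\bar\eta T)^{1/4}\ge\max\{1,\bar\eta\}$. Condition 2 holds with $u=\lceil t/2\rceil$ and $\eta=\eta_t$. Condition 3 follows from
$$
t\eta_t/B^2=(\tau/\bar\eta)^{1/3}\ge\log^{C/3}T.
$$
The remaining regret is therefore at most a constant times
$$
\frac T{B^2}+\frac{\bar\eta\tau\log T}{B}=\tilde O\big(\sqrt{T/\bar\eta}\big).
$$

#### A.8.2 Unknown horizon

Set $\eta_0=\eta_1=1$. For $j\ge1$, put $\bar\eta_j=2^{j/3}$ and $\tau_j=\bar\eta_jj^C$, with $C$ large. At time $t=2^j+s$, where $0\le s<2^j$, use
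$$
\eta_t=\bar\eta_j\min\{1,\tau_j/s\},
$$
with $\eta_t=\bar\eta_j$ at $s=0$.

For large $j$ and $s\ge2\tau_j$, take $u=2^j+\lceil s/2\rceil$. Summing over the epochs gives
$$
\bar\eta_j^2\tau_j\le H_2(u)\le H_2(t)\le(4+o(1))\bar\eta_j^2\tau_j,\qquad H_1(t)\lesssim j\bar\eta_j\tau_j .
$$
Thus $D_*(t)\asymp\bar\eta_jj^{C/3}$ and $D_*(u)\ge D_*(t)/2$. The steps on $[u,t]$ differ by a factor of at most two, and $(t-u)\eta_t\asymp\bar\eta_j^2j^C$. All three conditions of Theorem 4 hold.

The regret in epoch $j$ is therefore at most a constant times
$$
\tau_j+\frac{2^j}{\bar\eta_j^2j^{2C/3}}+\frac{j\bar\eta_j\tau_j}{\bar\eta_jj^{C/3}}\lesssim2^{j/3}j^C .
$$
Summing over $j\le\log_2T$ gives $\mathrm{Reg}_T=O(T^{1/3}\log^CT)$. ∎
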